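# Tracking Non-Stationary Convex-Concave Games with One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Convex-Concave Optimization when each player observes only its own loss function. Meng, Lei and Liu asked whether their full-information guarantees can be recovered in this model. We prove that, for arbitrary bounded Lipschitz convex-concave payoffs in total dimension $d$, the players can keep the cumulative duality gap below $\mathrm{poly}(d)\log^4T\cdot(1+V_T)$, where $V_T$ is the unknown total variation of the payoffs. No smoothness, curvature or conditioning is assumed. The environment may react to the current actions, and the players have a shared random seed but no communication channel. The dependence on $V_T$ is optimal, a polynomial factor in $d$ is necessary, and no method that uses only values and gradients can attain the bound. The main tool is a rigidity property: around a suitably central approximate equilibrium, every convex-concave payoff is close to affine along near-best responses. This lets the players explore without playing a point much worse than the current one.

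## 1 Introduction

In Online Convex-Concave Optimization (OCCO), two players choose $x_t\in X$ and $y_t\in Y$ in each round, and the environment answers with a convex-concave payoff $f_t$. Meng, Lei and Liu (2025) measure performance by the dynamic duality gap
$$\text{D-DGap}(u_{1:T},v_{1:T})=\sum_{t=1}^T\bigl(f_t(x_t,v_t)-f_t(u_t,y_t)\bigr).$$
Its maximum over all comparators is the cumulative duality gap $\sum_t\mathrm{Gap}_t(x_t,y_t)$. When all of $f_t$ is revealed, their bound with the predictor $f_{t-1}$ is
$$\widetilde O\Bigl(\min\Bigl\{1+V_T,\ \sqrt{(1+P_T)T}\Bigr\}\Bigr),\qquad V_T=\sum_{t=2}^T\rho(f_t,f_{t-1}),$$
where $\rho$ is the uniform distance and $P_T$ is the path length of the comparators.

They leave open the case of *one-sided feedback*, in which one player sees only $f_t(\cdot,y_t)$ and the other only $f_t(x_t,\cdot)$. The second term remains available by running ADER (Zhang, Lu and Zhou, 2018) on each side. The first term is the difficulty. It comes from solving the previous game, which neither player has now seen.

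We recover the first term with an algorithm made of three modules.

- *Refinement Module:* Starting from a central point with gap about $s$, it finds a better central point. Every point it plays has gap $O(s)$ plus a constant times the drift.
- *Tracking Module:* It stores one central point per scale and backtracks when a refinement fails. Each failure is charged to drift of the same scale.
- *Signalling Module:* It carries the few bits these modules need through the play itself, at a cost that adapts to the unknown drift.

With probability at least $1-T^{-2}$, simultaneously for all comparators,
$$\text{D-DGap}(u_{1:T},v_{1:T})\le\sum_{t=1}^T\mathrm{Gap}_t(x_t,y_t)\le\mathrm{poly}(d)\,\log^4T\cdot(1+V_T).$$

**Technical Challenges** A bound linear in $V_T$ requires that a change of size $s$ be repaired at cost proportional to $s$, exploration included. In a bilinear game, a few probes determine the payoff everywhere. A general payoff can have exponentially many steep walls that local probes do not detect. For example, take $f(x,y)=y\,c(x)$ with $y\in[0,1]$, where the convex function $c$ equals $-1$ on an unknown set and rises outside it. While $y=0$ and $x$ stays in that set, neither player can see where $c$ becomes positive. We show that walls cannot hide from a central point. Centrality can be checked in a single round, so drift cannot falsify the check. A separate difficulty is that a player does not know how strongly its moves affect the opponent's feedback. They may have no effect at all.

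**Related Work** Full-information bounds linear in $V_T$ appear in Campolongo and Orabona (2021) for one player and in Meng and Liu (2024) for two. The closest work with one-sided feedback is Zhang, Zhao, Luo and Zhou (2022). It treats matrix games, and its gap bound is $\widetilde O(\sqrt T)$ for a fixed game and grows with the non-stationarity. Anagnostides et al. (2023) analyze optimistic gradient descent in time-varying games. Duvocelle et al. (2023) track equilibria under strong monotonicity, and Vyas and Bullins (2026) under a two-sided Polyak–Łojasiewicz condition. For fixed smooth games, Cai and Zheng (2023) obtain cumulative gap $O(\log T)$, and Wei et al. (2021) obtain geometric convergence under an error bound, with problem-dependent constants. Hait et al. (2026) combine small gap with exploration in fixed matrix games under bandit feedback.

Several ingredients have classical sources. Lemma 5 is a nonlinear, quantitative form of strict complementarity (Goldman and Tucker, 1956), and the outer loop is a method of centers (Huard, 1967). Lemma 8 combines shallow cuts (Grötschel, Lovász and Schrijver, 1988) with a deterministic version of the finite-difference separation of Lee, Sidford and Vempala (2018). Signalling through play is discussed by Daskalakis, Deckelbaum and Kim (2015) and used by Boursier and Perchet (2019). We also borrow authentication tags from Wegman and Carter (1981), backtracking from Schulman (1996), and the idea of charging costs to a jammer from Bender et al. (2015).

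## 2 Preliminaries

Write $Z=X\times Y$. For a convex-concave $f$ and points $z=(x,y)$, $w=(u,v)$, define
$$\Phi(z,w)=f(x,v)-f(u,y),\qquad \mathrm{Gap}(z)=\max_{w\in Z}\Phi(z,w),\qquad Z_s=\{z\in Z:\mathrm{Gap}(z)\le s\}.$$
The function $\Phi$ is convex in $z$, concave in $w$ and antisymmetric. The gap is convex and vanishes at a saddle point $z^*$.

We split the gap in two ways. It is the sum of the *regrets* $f(x,y)-\min_uf(u,y)$ and $\max_vf(x,v)-f(x,y)$, each of which is visible to its owner. It is also the sum of the nonnegative convex *excesses*
$$\mathrm{ex}(x)=\max_vf(x,v)-f(z^*),\qquad \mathrm{ex}(y)=f(z^*)-\min_uf(u,y).$$
Let $\mathrm{dist}(x,x')=\max_v|f(x,v)-f(x',v)|$, and define $\mathrm{dist}(y,y')$ symmetrically. Excess is 1-Lipschitz for this pseudometric. Replacing $f$ by $f'$ changes gaps, regrets, excesses and distances by at most $2\rho(f,f')$.

The *variation* over an interval is the sum of $\rho(f_t,f_{t-1})$ over consecutive rounds in it. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute, and $\widetilde O$ hides powers of $\log T$.

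## 3 Main Results

We first fix the model and record two lower bounds. We then analyze the three modules and combine them.

### 3.1 Problem Formalization

Round $t$ proceeds as follows.

- *Actions:* The players simultaneously choose $x_t\in X$ and $y_t\in Y$.
- *Feedback:* The environment, knowing all actions up to and including round $t$, chooses $f_t$. The $x$-player observes only $f_t(\cdot,y_t)$, and the $y$-player only $f_t(x_t,\cdot)$.

The players know $X$, $Y$ and $T\ge2$. They share a random seed that the environment does not see.

**Assumption 1.** $X$ and $Y$ are compact convex sets of Euclidean diameter at most 1.

**Assumption 2.** Each $f_t$ is convex-concave, is 1-Lipschitz in each argument, and satisfies $|f_t|\le1$.

These are the assumptions of Meng, Lei and Liu after rescaling. By passing to affine hulls and adding dummy coordinates if needed, we take $Z\subset\mathbb R^d$ to be full-dimensional with $d\ge2$.

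Linear dependence on $V_T$ is necessary even with full information, as the payoffs $\pm\delta x$ with independent random signs show. The next two propositions, proved in the appendix, give two further limits.

**Proposition 3 (Dependence on the Dimension).** For every $k\ge20$ there is a randomized environment with $T=k^2$ and $d\le2k^2$ against which any players, even if they pool their observations, have $\mathbb E\sum_t\mathrm{Gap}_t=\Omega\bigl(\sqrt d\,(1+\mathbb EV_T)\bigr)$.

**Proposition 4 (Gradients Do Not Suffice).** Suppose that only the value and a subgradient at the played point are observed. For $T=n^3$ with $n\ge2$, there is a randomized environment with $d=O(\log T)$ and $V_T\le1$ against which every algorithm has $\mathbb E\sum_t\mathrm{Gap}_t=\Omega(T^{1/3})$.

In particular, our upper bound cannot be obtained by linearizing the losses and applying a method for bilinear games.

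### 3.2 Refinement Module

Until Section 3.4, each player may send the other a *report* of $O(\log(dT))$ bits after every round. Set
$$\kappa=36d^{3/2},\qquad\beta=\frac1{1+\kappa},\qquad\theta=\frac1{36\kappa^2},\qquad R=4\kappa^2.$$
A *frame* is a pair $(z_0,Q)$ with $z_0+Q\subseteq Z$, where $Q=\mathrm{conv}\{\pm q_1,\dots,\pm q_d\}$ is the cross-polytope of a basis. It *fits* $f$ at level $s$ if
$$z_0+Q\subseteq Z_s\subseteq z_0+\kappa Q.$$
Throughout this subsection we translate so that $z_0=(x_0,y_0)=0$. The set of near-best responses is
$$C=\{u\in X:f(u,y_0)\le f(z_0)+2s\}\times\{v\in Y:f(x_0,v)\ge f(z_0)-2s\}.$$
If $\mathrm{Gap}(0)\le s$, both brackets in $\Phi(w,0)=[f(u,y_0)-f(z_0)]+[f(z_0)-f(x_0,v)]$ are at least $-s$. Hence
$$Z_s\subseteq\{w:\Phi(w,0)\le s\}\subseteq C\subseteq\{w:\Phi(w,0)\le4s\}.\tag{1}$$
We call $0$ *central* if $\mathrm{Gap}(0)\le s$ and $-\theta C\subseteq C$. After one play of $0$, each player can check its own factor of this inclusion.

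**Lemma 5 (Strict Complementarity).** If $(0,Q)$ fits $f$ at level $s$, then $0$ is central and $\mathrm{Gap}(0)\le(1-\beta)s$.

*Proof.* If $z\in Z_s$, then $-z/\kappa\in Z_s$, and $0$ is the average of these two points with weights $1:\kappa$. Taking $z=z^*$ gives the bound on $\mathrm{Gap}(0)$.

Fix $w\in C$. For $z\in Z_s$, concavity and (1) give
$$\Phi(w,z)+\kappa\,\Phi(w,-z/\kappa)\le(1+\kappa)\Phi(w,0)\le4(1+\kappa)s.$$
Since $\Phi(w,-z/\kappa)\ge-s$, we get $\Phi(w,z)\le9\kappa s$. If $z$ has gap $g>s$, apply this to $z^*+(s/g)(z-z^*)\in Z_s$, and use concavity and $\Phi(w,z^*)\ge0$. With $\alpha=1/(9\kappa)$, we obtain
$$\alpha\Phi(w,z)\le\max\{s,\mathrm{Gap}(z)\}\qquad\text{for all }z\in Z.$$
Because $\min_{w_1}\Phi(w_1,z)=-\mathrm{Gap}(z)$, the minimax theorem yields $w_1\in Z$ with
$$\alpha\Phi(w,z)+\Phi(w_1,z)\le s\qquad\text{for all }z\in Z.$$
Thus $\bar z=(\alpha w+w_1)/(1+\alpha)$ lies in $Z_s$, and so does $w_2=-\bar z/\kappa$. Taking $z=0$ gives $\Phi(w_1,0)\le2s$.

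The average of $w_1$ and $w_2$ with weights $1:(1+\alpha)\kappa$ is $w_3=-w/(9\kappa^2+10\kappa)$, so $\Phi(w_3,0)\le2s$. Finally, $-\theta w=\lambda w_3$ with $0<\lambda\le1/2$. Therefore $\Phi(-\theta w,0)\le s$, and $-\theta w\in C$ by (1). ∎

The next lemma controls the payoff at pairs of actions that neither player has observed.

**Lemma 6 (Rigidity).** Let $0$ be central and put $S(w)=2s+\Phi(w,0)\ge s$. For all $a\in C$ and all $w\in Z$,
$$0\le\theta\,\Phi(a,w)+\Phi(-\theta a,w)-(1+\theta)\Phi(0,w)\le26\,S(w)/\theta.$$

*Proof.* The lower bound is convexity. By convexity and (1), $(s/S(w))w\in C$. Hence $w'=-\mu w\in C$, where $\mu=\theta s/S(w)\le1$. Define $\chi(z)=\mu\Phi(z,w)+\Phi(z,w')$.

Concavity gives $\chi(z)\le(1+\mu)\Phi(z,0)\le8s$ on $C$. Also $\chi(0)=-\mu\Phi(w,0)-\Phi(w',0)\ge-5s$. Therefore
$$\theta\chi(a)+\chi(-\theta a)-(1+\theta)\chi(0)\le26s.$$
The contribution of $\Phi(\cdot,w')$ to the left side is nonnegative. Drop it and divide by $\mu$. ∎

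Define
$$H(z)=\max_{w\in Z}\bigl[2\Phi(z,w)-\Phi(0,w)\bigr],\qquad D=C\cap RQ,\qquad K=\{b\in\tfrac12D:H(b)\le s\}.$$
The convex function $H$ extrapolates the gap from $0$ through $z$. It is a sum of two maxima, one over $v$ and one over $u$, and each player can compute its own term once $0$ and $z$ have been played. By the definition and convexity,
$$H(0)=\mathrm{Gap}(0),\qquad \mathrm{Gap}(z)\le\tfrac12\bigl(H(z)+\mathrm{Gap}(0)\bigr),\qquad H(z/2)\le\mathrm{Gap}(z).\tag{2}$$
Rigidity implies that $H$ warns of a wall before it is reached.

**Lemma 7 (Safe Step).** Let $0$ be central, let $\mathrm{Gap}\le\bar g$ on $Q$, and let $0<h\le1/(52\theta^{-2}+3R)$. If $2b\in D$, then
$$\mathrm{Gap}(b)\le\tfrac12H\bigl((1-h)b\bigr)+s+\bar g/2.$$

*Proof.* Fix $w$, and put $M=S(w)+\bar g$ and $\psi(\lambda)=\Phi(2\lambda b,w)-\Phi(0,w)$. Since $\pm2b/R\in Q$, we have $\psi(\pm1/R)\le M$. As $\psi$ is convex and $\psi(0)=0$, it follows that $\psi(\lambda)\ge-RM|\lambda|$ on its domain.

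Lemma 6 with $a=2b$ now gives $\psi(1)\le(26\theta^{-2}+R)M$. By convexity,
$$\psi(\tfrac12)-\psi(\tfrac{1-h}2)\le h\bigl(\psi(1)-\psi(\tfrac12)\bigr)\le h\bigl(26\theta^{-2}+\tfrac32R\bigr)M\le M/2.$$
That is, $\Phi(b,w)\le\Phi((1-h)b,w)-\frac12\Phi(0,w)+s+\bar g/2$. Maximize over $w$. ∎

The players can therefore walk along rays to estimate the gauge $\gamma_K(p)=\inf\{\lambda>0:p\in\lambda K\}$. The following lemma, proved in the appendix, turns such estimates into a new frame. Here $\mathbb B$ is the Euclidean unit ball.

**Lemma 8 (Rounding).** For $0<r\le1\le R$ there are $\eta\in(0,1/6]$ with $1/\eta\le\mathrm{poly}(d,R/r)$ and a deterministic procedure with the following properties. It queries at most $\mathrm{poly}(d,R/r)$ points, receives a number for each, and either fails or returns a point $c$ and a full-dimensional cross-polytope $Q'$.

(a) Whatever the answers, every vertex of $c+Q'$ equals $p/3$ for a query $p$ whose answer was at most $5/2$.

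(b) Suppose $K$ is compact and convex, $r\mathbb B\subseteq K\subseteq R\mathbb B$, and every answer lies in $(1\pm\eta)\gamma_K(p)$. Then the procedure does not fail, and $c+Q'\subseteq K\subseteq c+\frac\kappa3Q'$.

Take $r=\beta/(24\sqrt d)$ and the corresponding $\eta$. Set
$$h=\min\{\eta/5,\ 1/(52\theta^{-2}+3R)\},\qquad\epsilon=\beta\eta/100.$$
To *measure* the gap or $H$ at a played point, each player reports its term to precision $\epsilon s/2$, using the current observation for that point.

**Algorithm 1 (One phase at level $s$ with frame $(0,Q)$).** Use coordinates in which $Q$ is the unit $\ell_1$-ball.

1. Play $0$. This round's payoff $f$ defines $C,D,H,K$. Fail unless the measured gap is at most $(1-\beta/2)s$ and both players confirm $-\theta C\subseteq C$.
2. Play the $2d$ vertices of $Q$. Fail unless every measured gap is at most $2s$.
3. Run the procedure of Lemma 8. Answer the query $0$ with $0$, and answer $p\ne0$ by the following walk.
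   - Put $b_k=(1-h)^{-k}\frac\beta{24}\,p/\|p\|_1$ for $k\ge0$.
   - For $k=1,2,\dots$, replay $0$ so that the players can report whether $2b_k\in D$. If it is not, stop. Otherwise play $b_k$, and stop if the measured $H(b_k)$ exceeds $s$.
   - On stopping, answer $\|p\|_1/\|b_{k-1}\|_1$.
4. Succeed with output $(c,Q')$ if the procedure returns it and $c+\frac\kappa3Q'\subseteq\frac R4Q$. Otherwise fail.

**Theorem 9 (Performance for the Refinement Module).** A phase lasts at most $N=\mathrm{poly}(d)$ rounds. Let $f$ be its first payoff and $\Delta$ the variation during it.

(a) If Steps 1 and 2 pass, the gap under $f$ is $O(s+\Delta)$ on $Q$, at every point played, and on the output $c+Q'\subseteq Z$.

(b) If $\Delta\le\epsilon s$ and the phase succeeds, its output fits every payoff $f'$ with $\rho(f,f')\le\epsilon s$ at level $(1-\beta/16)s$.

(c) If $\Delta\le\epsilon s$ and the input fits $f$ at level $s$, the phase succeeds.

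The proof is in the appendix. Part (a) holds for drift of any size, and part (b) does not require the input to fit.

### 3.3 Tracking Module

Let $s_j=2(1-\beta/16)^j$, and let $J=O(\kappa\log T)$ be the first index with $s_J\le1/T$. Since $Z_2=Z$, John's theorem supplies a frame that fits every payoff at level $s_0$.

The module keeps a stack of frames, initially containing only this one at index $0$. It repeatedly runs Algorithm 1 at level $s_j$ on the top frame, whose index is $j$. After a success it pushes the output, unless $j=J$. After a failure it pops the top frame, unless $j=0$. Each point played is a deterministic function of the earlier reports.

**Theorem 10 (Performance for the Tracking Module).** On any sequence of at most $T$ payoffs with variation $V$, the gaps of the played points sum to at most $\mathrm{poly}(d)\,(1+V\log T)$.

*Proof.* Consider a phase with index $j\ge1$. Let $I$ be the interval from the start of the latest earlier phase that created or used its frame to the end of the present phase, and let $V(I)$ be its variation. That earlier phase succeeded. Applying Theorem 9(a) to both phases, the present one costs $O(N(s_j+V(I)))$. For fixed $j$, each round belongs to at most two such intervals. A phase with index $0$ costs at most $Ns_0$. The total cost is therefore
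$$O\Bigl(NJV+N\sum_{\text{phases}}s_j\Bigr).$$

Suppose a phase with index $j\ge1$ fails. The variation from the start of the phase that created its frame to the end of the failed phase must exceed $\epsilon s_j$. Otherwise Theorem 9(b) would show that the frame fits, and Theorem 9(c) would give success. For fixed $j$ these intervals are disjoint. A failure with index $0$ requires variation above $\epsilon s_0$ within the phase itself. Hence the failures with any one index contribute at most $V/\epsilon$ to the sum of levels.

The number of successes with index $j<J$ is at most one more than the number of failures with index $j+1$, and $s_j\le2s_{j+1}$. Phases with index $J$ contribute at most $Ts_J\le1$, and an unfinished last phase at most $2$. Thus $\sum_{\text{phases}}s_j=O(1/\beta+JV/\epsilon)$. ∎

### 3.4 Signalling Module

We now remove the communication channel. A *voice* is a list of four actions of one player, with repetitions allowed. Its *loudness* is its diameter in $\mathrm{dist}$.

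To send the bit 1, a player plays the list. To send 0, it plays the first action four times. The listener measures the diameter, in the uniform norm, of the four functions it observes. Every transmission starts with an extra 1. A later bit is decoded as 1 when its measured diameter exceeds half of that first measurement.

If the payoffs during a transmission are within $\Delta$ of some $f$, every measured diameter is within $2\Delta$ of its value under $f$. Consequently,
$$\text{decoding is correct whenever the loudness under }f\text{ exceeds }6\Delta.\tag{3}$$

All messages have fixed positions in a common schedule. For each position and each possible message, the seed supplies an independent uniform tag of $\lceil3\log_2T\rceil$ bits. The sender appends the tag, and the listener *accepts* the message only if the tag matches.

Let $\lambda_j=8^{-j}$ for $0\le j\le m=\lceil\log_8T\rceil$. Each player keeps a *ladder*, a possibly empty list of voices with consecutive indices $j$. Each of these voices has at most three distinct actions, and the voice with index $j$ is meant to have loudness and excess of order $\lambda_j$.

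Time is divided into epochs of a fixed length $L=O(\log^3(dT))$. In the first two epochs the players play arbitrary fixed actions and their ladders are empty. Later epochs follow Algorithm 2, with these conventions:

- A player with nothing to do repeats its last action.
- In a session or restart, a player *drops out* as soon as it fails to accept an expected message or one of its checks fails. Otherwise it *completes* that exchange.

**Algorithm 2 (One epoch).** Each player starts the epoch *active*.

*Slots.* For $j=m,m-1,\dots,0$, a player holding a voice with index $j$ uses it as follows. If active, it sends "wake". If it is *resting* and accepts "wake", it deletes its voices with indices above $j$ and becomes active. Active players then run this session.

1. Both play their voices simultaneously. Each checks that its four regrets are at most $1000\lambda_j$.
2. The $y$-player sends the number of tracking steps executed so far, the round of the last one, and its report for that step. The $x$-player replies with its own report. The $y$-player sends "ready". Both now know the next point $(x,y)$ of the Tracking Module.
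3. The $x$-player sends "go", with $x$ added to its voice for this message. In the next round it plays $x$. If the $y$-player accepted "go", it plays $y$, and the step is *executed*.
4. Each player sends a bit saying whether its regret in that round was at most $\lambda_j$.
5. If both bits say yes and $j<m$, the players build new voices.
   - For each action $a$ in its voice, the $x$-player bisects $[x,a]$ for $\lceil\log_2(100T)\rceil$ steps.
   - At each step it plays $x$ and then the probe $x'$. The $y$-player tells it whether the measured distance is below, inside or above $[\lambda_{j+1},2\lambda_{j+1}]$. The search moves away from $x$ in the first case and towards $x$ otherwise.
   - The $x$-player checks that some probe $x'$ was inside. Its new voice consists of $x$ and $x'$.
   - The $y$-player then does the same.

A player that completes the session stores its new voice, if any, with index $j+1$ and rests. A player that drops out deletes its voice with index $j$ and stays active.

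*Anchor round.* A resting player repeats its last action. An active player plays a best response to the function it observed in the previous anchor round.

*Restart.* An active player uses its last three anchor actions as a voice and plays it once. It measures the opponent's loudness, checks that this is at least $\lambda_m$, and sends the least index whose $\lambda$ does not exceed the measurement. Let $j$ be the larger of the two indices. The player checks that its regrets in the last three anchor rounds were at most $200\lambda_j$. On completing, it stores the voice with index $j$.

The anchor rounds handle players with little influence on each other. If best-response dynamics has a large gap, the actions it visits form loud voices for both players. If the gap is small, they have no need to talk.

**Theorem 11 (Performance for the Signalling Module).** With probability at least $1-T^{-2}$, the executed steps form a correct run of the Tracking Module, and
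$$\sum_{t=1}^T\mathrm{Gap}_t(x_t,y_t)=O\bigl(L\,(1+B+V_T\log T)\bigr),$$
where $B$ is the sum of the gaps in the executed steps.

The proof is in the appendix.

### 3.5 Structure and Advantages

The complete algorithm is Algorithm 2. It executes the Tracking Module, which in turn calls Algorithm 1.

**Theorem 12 (D-DGap with One-Sided Feedback).** Under Assumptions 1 and 2, with probability at least $1-T^{-2}$, simultaneously for all comparator sequences,
$$\text{D-DGap}(u_{1:T},v_{1:T})\le\sum_{t=1}^T\mathrm{Gap}_t(x_t,y_t)\le\mathrm{poly}(d)\,\log^4T\cdot(1+V_T).$$

*Proof.* The executed rounds form a subsequence, whose variation is at most $V_T$. Theorem 10 holds for every sequence, so $B\le\mathrm{poly}(d)(1+V_T\log T)$. Substitute this into Theorem 11. ∎

The worst-case guarantee can be kept as well. Fix $P\ge0$, and let each player switch permanently to ADER once its regrets sum to more than $\sqrt{(1+P)T}$. On a bounded domain with bounded Lipschitz convex losses, ADER has dynamic regret $\widetilde O(\sqrt{(1+P_T)T})$ against every comparator sequence (Zhang, Lu and Zhou, 2018).

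**Corollary 13.** With this switch, each player has dynamic regret $\widetilde O(\sqrt{(1+P+P_T)T})$ against any opponent. If both follow the algorithm, then with probability at least $1-T^{-2}$, all comparators with $P_T\le P$ satisfy
$$\text{D-DGap}(u_{1:T},v_{1:T})\le\widetilde O\Bigl(\min\Bigl\{\mathrm{poly}(d)(1+V_T),\ \sqrt{(1+P)T}\Bigr\}\Bigr).$$

*Proof.* Before switching, a player's regrets sum to at most $\sqrt{(1+P)T}+2$. Adding the ADER bound gives the first claim and the second term of the minimum. If nobody switches, Theorem 12 gives the first term. Otherwise, Theorem 12 applied up to the first switch shows that $\sqrt{(1+P)T}\le\widetilde O(\mathrm{poly}(d)(1+V_T))$. ∎

## 4 Conclusion

For general convex-concave games, one-sided feedback permits the same dependence on the variation as full information, up to factors polynomial in $d$ and $\log T$. This answers the question of Meng, Lei and Liu for the predictor $f_{t-1}$ and a preset path-length budget.

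The theorem concerns information, and we make no claim of practicality. The polynomial has large degree, computation is not bounded, and the players rely on a shared seed. Removing the seed, removing the preset $P$ from Corollary 13, and finding the right power of $d$ are not resolved here.

## Appendix A. Supplementary Proofs

### A.1 Proof of Proposition 3

We use the game of naming the larger number, with coordinates hidden in the manner of Nemirovski and Yudin (1983). We rescale at the end.

Let $X=Y$ be the product of $k$ probability simplices with $k$ vertices each. In each block of $k$ rounds, draw independent uniform $\pi_1,\dots,\pi_k\in\{1,\dots,k\}$. Put $\tilde x_0=1$ and $\tilde x_i=\min_{j\le i}x_{j,\pi_j}$, define $\tilde y_i$ likewise, and let
$$g_n(x,y)=\sum_{i=0}^{n-1}(\tilde x_i\tilde y_{i+1}-\tilde x_{i+1}\tilde y_i).$$
The coefficients of the concave functions $\tilde x_1,\dots,\tilde x_n$ are nonpositive, and their absolute values sum to at most 2. By antisymmetry, $g_n$ is therefore convex-concave and 2-Lipschitz in each argument.

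Moreover, $g_n=\mathbb E\,\mathrm{sign}(\min\{I_y,n\}-\min\{I_x,n\})$ for independent integers with $\Pr[I_x\ge i]=\tilde x_i$ and $\Pr[I_y\ge i]=\tilde y_i$. Hence $|g_k-g_n|\le\tilde x_n\tilde y_n$, and the gap under $g_k$ is at least $2-\tilde x_k-\tilde y_k$.

Let $(x^\circ,y^\circ)$ be played in round $n$ of the block. Put
$$\xi=\max\{\tilde x^\circ_n,\tilde y^\circ_n\},\qquad a=g_n(\cdot,y^\circ)+\xi,\qquad b=g_n(x^\circ,\cdot)-\xi,$$
and define
$$f'(x,y)=\min_{\|p\|\le2}\max\Bigl\{\max_{v\in Y}\bigl[g_k(x,v)+\langle p,y-v\rangle\bigr],\ a(x)+\langle p,y-y^\circ\rangle\Bigr\}.$$
This is a minimum of affine functions of $y$, and a partial minimum of a function jointly convex in $(x,p)$. So it is convex-concave, and it is 2-Lipschitz in each argument.

Clearly $f'\ge g_k$ and $f'(\cdot,y^\circ)\ge a$. Choosing $p$ as a supergradient of $g_k(x,\cdot)$ at $y$ gives $f'(x,y)\le g_k(x,y)+a(x)-g_k(x,y^\circ)$. Thus $f'(\cdot,y^\circ)=a$ and $f'\le g_k+2\xi$.

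Apply the same operation to $f'$ and $b$ with the players' roles exchanged. The result $f$ satisfies $f(x^\circ,\cdot)=b$ and $\rho(f,g_k)\le4\xi$, and $f(\cdot,y^\circ)$ is determined by $a$, $b$ and the played point. The environment plays $f$.

The feedback in round $n$ reveals nothing about $\pi_{n+1},\dots,\pi_k$, so by induction $\mathbb E\xi\le2/k$ in every round. Each round has expected gap at least $2-10\,\mathbb E\xi\ge1$, and each block contributes $O(1)$ expected variation. Meeting Assumptions 1 and 2 divides the payoffs by $\Theta(\sqrt k)$. The expected cumulative gap is then $\Omega(k^{3/2})$, while $1+\mathbb EV_T=O(\sqrt k)$. ∎

### A.2 Proof of Proposition 4

The construction is an asymmetric search problem, as in Kleinberg and Leighton (2003). Let $Y$ be a point and $X$ the unit ball. A constant rescaling meets the assumptions.

In dimension $O(\log n)$ there are unit vectors $a_1,\dots,a_{n^2}$ with pairwise inner products below $1/8$. The caps $\{\langle a_l,x\rangle\ge3/4\}$ are then disjoint. Draw $\tau_l$ independently and uniformly from $[3/4,1]$. In the $i$-th block of $n$ rounds, use
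$$f(x)=\sum_l\bigl(\langle a_l,x\rangle-\tau_l\bigr)_+-n^{-2}\langle a_i,x\rangle.$$
The total variation is at most 2 before rescaling. The minimum of $f$ is $-n^{-2}\tau_i$. The gap is at least half of the first sum, and it is also at least $n^{-2}(\tau_i-\langle a_i,x\rangle)$.

Let $m_l$ be the maximum of $3/4$ and all past values of $\langle a_l,x_t\rangle$. While $m_l<\tau_l$, the conditional law of $\tau_l$ is uniform on $[m_l,1]$. A round increases at most one such $m_l$, say by $\Delta_t$, and its conditional expected gap is then at least $\Delta_t^2$.

Put $A=\mathbb E\sum_t\Delta_t$. By Cauchy–Schwarz, the expected cumulative gap is at least $A^2/T$.

Let $A_i$ be the part of $\sum_t\Delta_t$ that belongs to index $i$. Every round of block $i$ has gap at least $n^{-2}(\tau_i-3/4-A_i)$. So the expected cumulative gap is also at least $(n^2/8-A)/n$. One of the two bounds is at least $n/256$. ∎

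### A.3 Proof of Lemma 8

Maintain an ellipsoid $E=e+A\mathbb B$, initially $R\mathbb B$. Query the $2d$ points $e\pm A\mathbf e_i/(2d)$, where $\mathbf e_i$ are the coordinate vectors. If all answers are at most $5/2$, return $c=e/3$ and $Q'=\mathrm{conv}\{\pm A\mathbf e_i/(6d)\}$. This gives (a).

Under the hypothesis of (b), we maintain $K\subseteq E$. On return, the queried points have gauge at most 3, so $c+Q'\subseteq K$. Since $0\in E$, we have $e\in A\mathbb B$. Hence $K-c\subseteq2A\mathbb B\subseteq12d^{3/2}Q'=\frac\kappa3Q'$.

If some answer exceeds $5/2$, that query $p$ has $\gamma_K(p)\ge2$. Below we find $\hat g$ with $\langle\hat g,y-p\rangle<0$ for all $y\in K$. In coordinates where $E=\mathbb B$, this places $K$ in a halfspace $\{\langle n,\cdot\rangle\le1/(2d)\}$ with $\|n\|=1$.

The shallow-cut update (Grötschel, Lovász and Schrijver, 1988, Section 3.3) encloses that part of the ball in an ellipsoid of relative volume
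$$\Bigl(\frac{d^2-1/4}{d^2-1}\Bigr)^{(d-1)/2}\frac{d+1/2}{d+1}\le\exp\Bigl(-\frac1{8(d+1)}\Bigr).$$
So there are at most $8d(d+1)\ln(R/r)$ cuts.

It remains to find $\hat g$. If $\|p\|>R$, take $\hat g=p$. Otherwise put
$$\mu=10/r^2,\qquad\tau=\frac1{280\mu R\sqrt d},\qquad\eta=\min\Bigl\{\frac16,\frac{r\mu\tau^2}{2R}\Bigr\}.$$
Answers on $2R\mathbb B$ then have error at most $\mu\tau^2$. Let $U(x)=\gamma_K(x)-\mu\|x-p\|^2$. Starting at $p$, move to a neighbor $x\pm\tau\mathbf e_i$ whenever the estimated $U$ increases by at least $3\mu\tau^2$.

Each move increases the true $U$ by at least $\mu\tau^2$. The gauge is $(1/r)$-Lipschitz, so $U(x)\ge U(p)$ forces $\|x-p\|\le r/10$ and $U(x)\le U(p)+1/10$. The search therefore ends within $1/(\mu\tau^2)$ moves, at a point $x$ with $\gamma_K(x)\ge2$.

At that point $U(x\pm\tau\mathbf e_i)\le U(x)+5\mu\tau^2$, and hence
$$\gamma_K(x+\tau\mathbf e_i)+\gamma_K(x-\tau\mathbf e_i)-2\gamma_K(x)\le12\mu\tau^2.$$
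Each coordinate of a subgradient $g$ of $\gamma_K$ at $x$ lies between the backward and forward difference quotients. The vector $\hat g$ of estimated forward quotients thus satisfies $\|\hat g-g\|\le14\mu\tau\sqrt d=1/(20R)$. For $y\in K$,
$$\langle\hat g,y-p\rangle=\langle g,y-x\rangle+\langle g,x-p\rangle+\langle\hat g-g,y-p\rangle\le-1+\tfrac1{10}+\tfrac1{10}<0.$$
With arbitrary answers, the procedure fails if $\hat g=0$ or if a loop exceeds its stated bound. ∎

### A.4 Proof of Theorem 9

A walk has $O(h^{-1}\log(R/\beta))$ rounds, so $N=\mathrm{poly}(d)$. All quantities below refer to $f$. Measurements have error at most $\nu=4\Delta+\epsilon s$.

Step 1 involves no drift. If it passes, then $0$ is central for $f$ and $\mathrm{Gap}(0)\le(1-\beta/4)s$. If Step 2 also passes, then $\mathrm{Gap}\le\bar g=2s+\nu$ on $Q$.

*(a)* The points $b_0$ and $b_1$ lie in $Q$. A later point $b_k$ is played only if $2b_k\in D$ and $H(b_{k-1})\le s+\nu$. Lemma 7 then gives $\mathrm{Gap}(b_k)=O(s+\Delta)$. By Lemma 8(a), each output vertex is $0$ or lies on a segment $[0,b_{k-1}]$, where $b_{k-1}$ is in $Q$ or was played. Convexity completes the proof.

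*Accuracy of the walks.* Suppose that $\Delta\le\epsilon s$ and that Steps 1 and 2 pass. Then $\bar g\le3s$, so $\frac\beta{12}Q\subseteq Z_s$ by convexity. By (1) and (2),
$$\tfrac12Z_s\subseteq K^+:=\{b\in\tfrac12C:H(b)\le s\}\subseteq Z_{(1-\beta/8)s},\qquad K=K^+\cap\tfrac R2Q.\tag{4}$$
In particular, $r\mathbb B\subseteq\frac\beta{24}Q\subseteq K\subseteq R\mathbb B$.

Put $\nu'=4\nu/(\beta s)\le\eta/5$, and suppose a walk stops at index $k$. Either $b_{k-1}=b_0\in K$, or $2b_{k-1}\in D$ and $H(b_{k-1})\le s+\nu$. Since $H(0)\le(1-\beta/4)s$, convexity gives $(1-\nu')b_{k-1}\in K$.

On the other hand, $b_k/(1-\nu')\notin K$. Otherwise we would have $2b_k\in D$ and $H(b_k)\le s-\nu$, and the walk would have continued. Hence
$$(1-h)(1-\nu')\le\gamma_K(b_{k-1})\le1/(1-\nu').$$
Every answer thus lies in $(1\pm\eta)\gamma_K(p)$, and Lemma 8(b) gives
$$c+Q'\subseteq K\subseteq c+\tfrac\kappa3Q'.\tag{5}$$

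*(b)* Step 4 and (5) give $K\subseteq\frac R4Q$. As $K^+$ is convex and contains $0$, this forces $K=K^+$. Since $0\in K$, we also have $c\in\frac\kappa3Q'$. Therefore $Z_s\subseteq2K\subseteq c+\kappa Q'$.

Passing to $f'$ changes gaps by at most $2\epsilon s\le\beta s/16$. The sublevel set of $f'$ at level $(1-\beta/16)s$ therefore contains $K$, by (4), and is contained in $Z_s$. This proves the fit.

*(c)* Step 1 passes by Lemma 5, and Step 2 passes because $Q\subseteq Z_s$. By (4) and (5), $c+Q'\subseteq Z_s\subseteq\kappa Q$. Hence $c\in\kappa Q$ and $Q'\subseteq\kappa Q$. It follows that $c+\frac\kappa3Q'\subseteq\kappa^2Q=\frac R4Q$, so Step 4 passes. ∎

### A.5 Proof of Theorem 11

*Authenticity.* The string decoded at a given position is independent of the tags of the messages not sent at that position. An unsent message is therefore accepted there with probability at most $T^{-3}$. With probability at least $1-T^{-2}$ this never happens, and we argue deterministically on that event.

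If the $y$-player accepts "go", the $x$-player sent it and plays its part. A step is executed only after both players have received the reports on the preceding step. By induction, the executed steps form a correct run of the Tracking Module.

*Good and bad epochs.* A player can complete an exchange only if the other takes part. If both players are resting, their latest sessions therefore coincide, and nothing further changes in that epoch. A player entering a session with index $j$ has no voices with larger indices. A player that is active at the anchor round has an empty ladder.

Call an epoch *good* if both players complete the same session or both complete the restart, and *bad* otherwise. A *rung* is a pair of voices created in an exchange that both players complete. By induction:

- After a good epoch, the ladders are nonempty and consist of the same rungs.
- After a bad epoch, at least one ladder is empty. In the next epoch no session is completed, and both players are active at the anchor round.

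*Rungs.* For a rung $q$ with index $j$, write $\lambda_q=\lambda_j$. Its *life* starts two epochs before its creation. It ends one epoch after either player first deletes it, or at time $T$. Let $\Delta_q$ be the variation over its life.

The checks made at creation show that, under every payoff in its life, both voices satisfy
$$\text{loudness}\ge\lambda_q-2\Delta_q,\qquad\text{excess of each action}\le400\lambda_q+4\Delta_q.\tag{6}$$
For a restart this is immediate. In Step 5, the executed point had gap at most $16\lambda_q$, and the measured distance to the probe was between $\lambda_q$ and $2\lambda_q$.

We claim that a rung with $\Delta_q\le\lambda_q/100$ is never deleted. Suppose that both players hold it and that at least one is active at its slot. By (3) and (6), all messages are decoded, including "wake". By (6), the checks in Step 1 pass.

In Step 5, some action $a$ of the voice has $\mathrm{dist}(x,a)\ge0.49\lambda_q$. If no probe on $[x,a]$ were inside the target interval, the two final endpoints would be at distance at most $0.145\lambda_q$ and at least $0.23\lambda_q$ from $x$. But these endpoints are within $1/(100T)<0.01\lambda_q$ of each other, a contradiction. The same argument applies to the $y$-player. So both players complete the session and rest, which proves the claim.

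Thus every deleted rung has $\lambda_q<100\Delta_q$. At most one rung is created per epoch, and a rung is created only after the previous one with its index has been deleted. Lives with the same index therefore overlap at most five-fold. At most one rung per index is never deleted, so
$$W:=\sum_q(\lambda_q+\Delta_q)=O(1+V_T\log T).\tag{7}$$

*Cost of sessions.* In epoch $i$, evaluate excesses and distances under the payoff of its anchor round. We use the following notation:

- $\delta_i$ is the variation over epochs $i-3,\dots,i+1$, so $\sum_i\delta_i\le5V_T$.
- $n_i$ is $\lambda_q$ if a rung $q$ is created in epoch $i$, and $0$ otherwise.
- $c_i$ is the largest excess among the actions of rung voices used in its slots and the tracking actions played in Step 3, or $0$ if there are none.

Four kinds of action contribute to $c_i$.

1. *A rung that is used but whose session is not completed by both players.* It is deleted, and this case occurs in at most two epochs per rung. By (6), its excess is $O(\lambda_q+\Delta_q)$.
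2. *The rung of a session completed by both players.* Step 1 bounds its excess by $2000\lambda_j+2\delta_i$. By Steps 4 and 5, either the executed gap exceeds $\lambda_j$, or $\lambda_j=8n_i$, or $\lambda_j=\lambda_m\le1/T$.
3. *A tracking action that is executed.* Its excess is at most the executed gap plus $2\delta_i$.
4. *A tracking action $x$ played without execution.* The $x$-player accepted "ready", so the $y$-player was waiting for "go" and decoded it incorrectly. By (3), $x$ is within distance $6\delta_i$ of an action of the rung, which falls under the first case.

Summing over epochs gives
$$\sum_ic_i=O(1+B+W+V_T).\tag{8}$$

*Cost of anchors.* Let $(\bar x_i,\bar y_i)$ be the anchor pair of epoch $i$, and let $g_i$ be its gap. In a good epoch, either both anchor actions come from the session or the restart checks pass. Hence
$$g_i\le2c_i+400n_i\qquad\text{for good }i.\tag{9}$$

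Now let $i\ge3$ be a bad epoch followed by a complete epoch. Both players are active at anchor round $i+1$. Let $\ell$ be the smaller loudness of their two voices in that epoch's restart, evaluated under the anchor payoff of epoch $i$.

Consider the $y$-player's regret in anchor round $i$. It is at most $\mathrm{dist}(\bar y_i,\bar y_{i+1})$, because $\bar y_{i+1}$ is a best response to $\bar x_i$. It can also be bounded through the other player's voice:

- If the $y$-player was active in anchor round $i$, then $\bar y_i$ was a best response to $\bar x_{i-1}$. The regret is at most $2\,\mathrm{dist}(\bar x_{i-1},\bar x_i)+2\delta_i$.
- If it was resting, then epoch $i-1$ was good. The regret is at most $\mathrm{ex}(\bar x_i)+\mathrm{ex}(\bar y_i)\le\mathrm{dist}(\bar x_{i-1},\bar x_i)+g_{i-1}+2\delta_i+c_i$.

The same bounds hold for the $x$-player. Using (9) in the resting case, we obtain
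$$g_i\le4\ell+O(\delta_i+c_i+c_{i-1}+n_{i-1}).$$

Suppose that $\ell>10\delta_i+1/T$. In the restart of epoch $i+1$, both measured loudnesses are then at least $\max\{0.8\ell,1/T\}$. The messages are decoded, and the agreed index satisfies $\lambda_j\ge\ell/10$. Either both players complete, so that $\ell\le10n_{i+1}$, or a regret check fails, so that $g_{i-1}+g_i+g_{i+1}>200\lambda_j\ge20\ell$. In every case,
$$g_i\le\tfrac15(g_{i-1}+g_i+g_{i+1})+O\bigl(\delta_i+1/T+c_i+c_{i-1}+n_{i-1}+n_{i+1}\bigr).\tag{10}$$
Sum (9) and (10), bound the first two and last two epochs trivially, and move $\frac35\sum_ig_i$ to the left side. By (8),
$$\sum_ig_i=O(1+B+W+V_T).\tag{11}$$

*Total cost.* Every action played in epoch $i$ is a convex combination of anchor actions and actions counted in $c_{i'}$, taken from epochs $i'=i-3,\dots,i$. This covers probes, repeated actions, and voices stored by only one player, since those are deleted by the end of the next epoch. Every round of epoch $i$ therefore has gap
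$$O\Bigl(\delta_i+\sum_{i'=i-3}^{i}(c_{i'}+g_{i'})\Bigr).$$
An unfinished last epoch costs at most $2L$. Multiplying by $L$ and applying (7), (8) and (11) proves the theorem. ∎
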